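# Learning Mixtures of a Fixed Number of Plackett-Luce Models on Arbitrary Comparison Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $k$ Plackett-Luce models when each agent reveals her ranking only on the edges of a *comparison graph*. The graphs are visible to the learner. They may be arbitrary, even adversarial, provided that each is chosen without knowledge of that agent's ranking. For every fixed $k$ we give a polynomial-time algorithm that, shown the next graph, either abstains or returns a mixture. It abstains polynomially many times, and with high probability every returned mixture predicts the entire partial order on its graph within total variation distance $\epsilon$. We assume no separation, no bound on the weights, and no identifiability.

The main ingredient is a locality theorem: two mixtures that agree to inverse-polynomial accuracy on all subgraphs of bounded size nearly agree on the whole graph. Its proof uses compactness, so the degree of our polynomial is a non-explicit function of $k$. We also show that, unless NP = RP, no polynomial-time algorithm can return a single $k$-component mixture that is accurate on average over the graphs, already for $k=2$.

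## Introduction

Preference data usually come from a population that disagrees with itself. A standard description of such a population is a mixture of Plackett-Luce models (PL) (Plackett 1975; Luce 1959). Every agent belongs to one of $k$ groups, and every group assigns its own weights to the $m$ alternatives. Applications range from elections to the alignment of language models (Li et al. 2026).

Agents rarely report full rankings. One orders the few items that she was shown, another compares many items with a benchmark, and a third answers a scattered list of pairwise questions. The answers of one agent are dependent, both through her group and through the alternatives that her comparisons share. Liu et al. (2019) asked for an efficient way to learn PL mixtures from such unstructured partial orders, and designed an EM algorithm that completes them by MCMC. No guarantee is known for the model it returns. Zhao and Xia (2019) pointed out that even its consistency is unclear.

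The question we take up is therefore: *Can PL mixtures provably be learned in polynomial time when the learner has no control over which pairs are compared?*

**Our Contributions.** We answer this question for every fixed $k$, assuming that an agent's comparison graph is observed and does not depend on her own ranking (Assumption 1). This covers the three examples above and the independently revealed pairs of Lu and Boutilier (2014) and Liu et al. (2019). It does not cover top-$l$ lists, where the ranking determines which pairs are revealed.

**Result 1: Prediction takes polynomial time.** Apart from polynomially many agents, on whom it abstains, our algorithm predicts the distribution of each agent's whole partial order within total variation distance $\epsilon$ (Theorem 1). The prediction is a $k$-component mixture fitted to that agent's graph, which need not have appeared before. The weights and mixing coefficients are unrestricted.

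**Result 2: PL mixtures are local on every graph.** There is an $L=L(k)$ such that two mixtures within distance $(\epsilon/m)^L$ on every subgraph with at most $L$ edges are within distance $\epsilon$ on the whole graph (Theorem 5). This holds even though their parameters can be far apart (Example 1).

**Result 3: Fitting one model is hard.** Unless NP = RP, no polynomial-time algorithm finds a single two-component mixture that is accurate on average over an arbitrary distribution of graphs, even when the data come from such a mixture. For six components, the same holds for any efficiently samplable output (Theorem 6). So no polynomial-time variant of EM that returns one model has the guarantee of Result 1.

Our proof gives no value for $L(k)$, so the exponent in Result 1 is not explicit. We show that it must grow with $k$ (Proposition 7). We obtain the explicit exponent $(2k)^{O(k)}$ when every two relevant pairs are revealed together with inverse-polynomial probability (Proposition 4).

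**Related Work.** We know of no earlier polynomial-time guarantee for PL mixtures on arbitrary comparison graphs, even for $k=2$. Oh and Shah (2014) use tensor methods under rank and incoherence conditions, and treat an agent's comparisons as independent given her group. Zhao, Piech, and Xia (2016) and Zhao and Xia (2019) study identifiability, and give moment estimators for two components from full rankings and structured partial orders. Zhang et al. (2022) study generic identifiability. Chierichetti, Kumar, and Tomkins (2018) learn uniform mixtures of two logits from queries chosen by the learner. Nguyen and Zhang (2023) prove finite-sample bounds for full rankings, under a random model of the parameters that separates the components. For Mallows mixtures with fixed $k$ and full rankings, polynomial-time algorithms are due to Liu and Moitra (2018) and Mao and Wu (2022).

The closest techniques concern mixtures of binary product distributions, which correspond to the case where the graph is a matching. Feldman, O'Donnell, and Servedio (2008) guess a few coordinates and recover the others from pairwise correlations. Chen and Moitra (2019) use barycentric spanners and prove that moments of order $2k$ robustly determine such a mixture. Theorems 3 and 5 extend these two ideas to comparisons that share alternatives, where conditional independence fails.

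Learning with a bounded number of abstentions is the model of Li, Littman, and Walsh (2008). Belkin and Sinha (2010) earlier obtained polynomial learnability with a non-explicit exponent, by different means. The field used in our compactness argument is Robinson's (Lightstone and Robinson 1975).

## Preliminaries

The alternatives are $[m]=\{1,\dots,m\}$, with $m\ge2$.

**Definition 1 (PL and $k$-PL)** *Given weights $\vec\theta\in(0,\infty)^m$, the Plackett-Luce model gives the linear order $i_1\succ\dots\succ i_m$ probability $\prod_{j}\theta_{i_j}/(\theta_{i_j}+\dots+\theta_{i_m})$. A $k$-PL is a distribution $P=\sum_{r=1}^k\alpha_rP_r$, where $\vec\alpha$ is a probability vector and each $P_r$ is a Plackett-Luce model.*

We use the exponential form of PL (Yellott 1977). Draw independent *clocks* $X_u\sim\mathrm{Exp}(1)$ and rank by increasing $X_u/\theta_u$. With $x_{uv}=\theta_v/\theta_u$ and $p_{uv}=1/(1+x_{uv})$,

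$$u\succ v\iff X_v>x_{uv}X_u\iff \frac{X_u}{X_u+X_v}<p_{uv}.\tag{1}$$

The last fraction is uniform on $[0,1]$. So replacing $p_{uv}$ by $p'_{uv}$ changes the outcome with probability $|p_{uv}-p'_{uv}|$. Events on disjoint sets of alternatives are independent, and

$$\Pr(a\succ u\text{ for all }u\in S\mid X_a)=\exp\Big(-X_a\sum_{u\in S}x_{au}\Big).\tag{2}$$

A superscript $r$, as in $x^r_{uv}$, refers to component $r$. For a directed edge $e=(u,v)$, let $p_e$ be the vector $(p^r_{uv})_r$.

**Definition 2 (Comparison graph)** *A comparison graph is a graph $G$ on $[m]$. A linear order directs each edge from winner to loser, and the resulting set of comparisons is the reported partial order. We write $P^G$ for its distribution when the linear order has distribution $P$.*

For a signed measure $\mu$, let $\|\mu\|$ be the maximum of $|\mu(\mathcal E)|$ over events $\mathcal E$. Thus $\|P^G-Q^G\|$ is total variation distance.

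**Assumption 1** *Agents $j=1,2,\dots$ arrive in sequence. The ranking $R_j$ is drawn from an unknown $k$-PL $P$, independently of the graphs $G_1,\dots,G_j$ and the earlier rankings. The learner sees $G_j$, and then sees its orientation $V_j$ by $R_j$.*

In particular, $G_j$ may depend on $P$ and on all earlier reports. The parameters of $P$ cannot in general be recovered, even on large connected graphs.

**Example 1** *Let $G$ be a star with center $a$, a special leaf $b$, and any number of other leaves of weight $1$. Use mixing coefficients $(2/3,1/3)$. In the first mixture, $(\theta_a,\theta_b)$ is $(1,2)$ or $(2,2)$. In the second, it is $(1,3)$ or $(2,1)$. In both, $a$ beats $j$ given ordinary leaves with probability $\frac23(\frac1{1+j}+\frac1{2+j})$, and beats them and $b$ with probability $\frac23(\frac1{3+j}+\frac1{4+j})$. By inclusion-exclusion the mixtures agree on $G$, yet they share no component.*

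## A Framework for Learning PL Mixtures

Call a graph *small* if it has between $1$ and $L$ edges. The learner keeps statistics only for small graphs. To predict on a graph $H$, it lists candidate mixtures and selects one that fits the small subgraphs of $H$. The next two sections justify these steps: Theorem 3 shows that the list contains a good candidate, and Theorem 5 shows that every candidate that fits is good. We may assume that $1/\epsilon$ is an integer.

**Algorithm 1: Learning a $k$-PL on comparison graphs**

1. **Input:** $m,k,\epsilon,\delta$, and an integer $L\ge2$.
2. **Initialization:** Let $\zeta=(\epsilon/m)^L/3$, let $\xi\le\zeta$ be the accuracy required by Theorem 3, and let $n_0=\lceil\xi^{-2}\ln(2^{2^L+1}m^{2L}/\delta)\rceil$.
3. **Update on $(G_j,V_j)$:** For each small $F\subseteq G_j$ with fewer than $n_0$ records, record the restriction of $V_j$ to $F$. Let $\hat P^F$ be the empirical distribution of the records of $F$.
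4. **Predict on $H$:** If some small $F\subseteq H$ has fewer than $n_0$ records, abstain. Otherwise run Algorithm 2 on $H$, and return a listed mixture $Q$ with $\|Q^F-\hat P^F\|\le2\zeta$ for all small $F\subseteq H$. If there is none, return any $k$-PL.

**Theorem 1** *For every $k$ there are constants $L$ and $C$ such that the following holds for all $m$, all $\epsilon,\delta\in(0,1/2)$, and every $k$-PL $P$. Under Assumption 1, let Algorithm 1 predict on each $G_j$ before it sees $V_j$. Then:*

1. *It abstains on at most $(m/\epsilon)^C\ln(2/\delta)$ agents in total.*
2. *With probability at least $1-\delta$, at all times and for all graphs $H$, any mixture $Q$ that it returns on $H$ satisfies $\|Q^H-P^H\|\le\epsilon$.*
3. *Each update and each prediction takes time at most $((m/\epsilon)\ln(2/\delta))^C$.*

**Proof:** Take $L\ge2$ from Theorem 5 with $N=2k$. There are at most $m^{2L}$ small graphs. Each abstention is followed by a new record, so there are at most $n_0m^{2L}$ abstentions.

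Whether agent $j$ is recorded for $F$ is determined by $G_1,\dots,G_j$. By Assumption 1, the records of $F$ are therefore independent draws from $P^F$. (If fewer than $n_0$ ever arrive, complete them with fictitious draws.) Each small graph has at most $2^{2^L}$ events. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $\|\hat P^F-P^F\|\le\xi$ for every $F$ that has $n_0$ records.

Suppose this happens and the algorithm does not abstain on $H$. Theorem 3 lists a mixture within $\zeta$ of $P$ on $H$, and that mixture passes the test in step 4. Any $Q$ that passes satisfies $\|Q^F-P^F\|\le3\zeta=(\epsilon/m)^L$ for all small $F\subseteq H$. Theorem 5, applied to $Q-P$, gives $\|Q^H-P^H\|\le\epsilon$.

The list takes time $(m/\epsilon)^{O_k(1)}$ to produce. Each $Q^F$ is computed by summing over the rankings of at most $2L$ alternatives. $\square$

**Corollary 2** *Fix $k$ and suppose Assumption 1 holds. Each of the following holds with probability at least $1-2\delta$.*

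*(a) If the graphs are i.i.d. from an arbitrary unknown distribution $\mathcal D$, then after $(m/\epsilon)^{O_k(1)}\ln(2/\delta)$ agents the algorithm answers on a set of graphs of $\mathcal D$-probability at least $1-\epsilon$, and all its answers are $\epsilon$-accurate.*

*(b) If every pair is revealed independently with probability $\rho$, then after $(m/(\epsilon\rho))^{O_k(1)}\ln(2/\delta)$ agents it returns one $k$-PL within $\epsilon$ of $P$ on full rankings. If $\rho$ is known, it suffices to observe the transitive closures of the reports.*

**Proof:** For (a), take $8n_0m^{2L}/\epsilon$ agents. By a Chernoff bound, with probability at least $1-\delta$ every small $F$ with $\Pr(F\subseteq G)\ge\epsilon/m^{2L}$ gets $n_0$ records. A fresh graph contains one of the other small graphs with probability at most $\epsilon$.

For (b), take $8n_0\rho^{-L}$ agents and predict on the complete graph. Given the ranking and the transitive closure, the revealed pairs consist of the covering pairs and of each other comparable pair independently with probability $\rho$. So the graph can be resampled from the closure. $\square$

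## Listing Candidate Mixtures from Pairs of Comparisons

For directed edges $e$ and $f$, let $P(e,f)$ be the probability that both comparisons hold. These numbers need not determine the mixture, but they confine it to a short list.

**Theorem 3** *Let $1/\zeta$ be a positive integer. There is an accuracy $\xi=(\zeta/m)^{(2k)^{O(k)}}$ with the following property. Given any graph $H$, and estimates within $\xi$ of $P(e,f)$ for all its directed edges $e,f$ under a $k$-PL $P$, Algorithm 2 runs in time $(m/\zeta)^{(2k)^{O(k)}}$ and lists a $k$-PL $Q$ with $\|Q^H-P^H\|\le\zeta$.*

### Decoding One Edge

Define two kernels on $[0,1]^2$, with $h_1(0,0)=0$:

$$h_0(p,y)=py,\qquad h_1(p,y)=\frac{py}{p+(1-p)y}.$$

For either kernel $h$ and for $p,y\in[0,1]^k$, put $K_\alpha(p,y)=\sum_r\alpha_rh(p_r,y_r)$. If $e$ and $f$ are vertex-disjoint, then $P(e,f)=K_\alpha(p_e,p_f)$ with $h=h_0$. If they are distinct edges leaving the same vertex, the same identity holds with $h=h_1$, by (2).

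Both kernels are 1-Lipschitz in each variable, vanish at $p=0$, and satisfy

$$h(p,p)-2h(p,y)+h(y,y)\ge(p-y)^2.\tag{3}$$

For $h_0$ this is an equality. For $h_1$, let $\phi_p=e^{-(1/p-1)X}$ with $X\sim\mathrm{Exp}(1)$, and let $\phi_0=0$. Then the left side is $\mathbb E(\phi_p-\phi_y)^2$, and $\mathbb E\phi_p=p$.

Let $\Phi(y)\in\mathbb R^{3^k}$ list the monomials of degree at most two in each coordinate of $y$. For a large absolute integer constant $c$, set

$$\gamma=\frac{\zeta}{4m^2},\qquad b=2k+1,\qquad\tau_j=\gamma^{ck\,b^j}\ \ (0\le j\le b),\qquad\xi=\tau_b^2.$$

The *grid* consists of the points of $[0,1]^k$ whose coordinates are multiples of $\xi$. Suppose we are given $\hat\alpha$, at most $3^k$ points $\hat y_i\in[0,1]^k$, and numbers $\hat q_i$. Call a grid point $z$ *acceptable* if there are $t_i\in[-1,1]$ with

$$\Big\|\Phi(z)-\sum_it_i\Phi(\hat y_i)\Big\|_\infty\le\sqrt\xi,\qquad |K_{\hat\alpha}(z,\hat y_i)-\hat q_i|\le\sqrt\xi\ \text{ for all }i.\tag{4}$$

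This can be checked by linear programming.

**Lemma 3.1** *Let $p,y_i\in[0,1]^k$, where $\Phi(p)$ is a combination of the $\Phi(y_i)$ with coefficients in $[-1,1]$. Suppose $\hat\alpha$, $\hat y_i$ and $\hat q_i$ are within $\xi$, in every coordinate, of $\alpha$, $y_i$ and $K_\alpha(p,y_i)$. Then an acceptable point exists, and every acceptable $z$ satisfies $\sum_r\alpha_r(p_r-z_r)^2\le\gamma^3/k$.*

**Proof:** All implied constants in this proof are $2^{O(k)}$. The grid point nearest to $p$ has errors $O(\xi)$ in (4), so it is acceptable.

Let $z$ be acceptable. One of the $2k+1$ intervals $[\tau_{j+1},\tau_j)$ contains no coordinate of $p$ or $z$. Put $\sigma=\tau_j$ for this interval, so that $\sqrt\xi\le\sigma^b$. Form $p'$ and $z'$ by setting all coordinates below $\sigma$ to zero. This moves each coordinate by at most $\sigma^b$. Define

$$\Delta(y)=K_\alpha(p',y)-K_\alpha(z',y).$$

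Each nonzero term has a denominator that is affine in one coordinate of $y$ and takes values in $[\sigma,1]$. Clearing denominators gives

$$\Delta(y)=\frac{\langle\nu,\Phi(y)\rangle}{D(y)},\qquad\|\nu\|_1\le2,\qquad\sigma^{2k}\le D(y)\le1.$$

The second condition in (4) gives $\Delta(y_i)=O(\sigma^b)$, and hence $\langle\nu,\Phi(y_i)\rangle=O(\sigma^b)$. The hypothesis on $\Phi(p)$ and the first condition in (4) transfer this bound to $\langle\nu,\Phi(p)\rangle$ and $\langle\nu,\Phi(z)\rangle$. So $\Delta(p)$ and $\Delta(z)$ are $O(\sigma^{b-2k})=O(\sigma)$. By (3),

$$\sum_r\alpha_r(p_r-z_r)^2\le\Delta(p)-\Delta(z)+O(\sigma^b)=O(\tau_0).$$

This is at most $\gamma^3/k$ when $c$ is large. $\square$

### Decoding the Graph

**Algorithm 2: Listing candidates**

1. **Input:** $H$, $\zeta$, and estimates of all $P(e,f)$.
2. Enumerate all choices of the following: a probability vector $\hat\alpha$ in the grid; a set $B_0$ of at most $3^k$ directed edges, whose endpoints form a set $A$; for each $a\in A$, a set $B_a$ of at most $3^k$ edges leaving $a$; and a grid point $\hat y_f$ for each chosen edge $f$. For each choice, run steps 3 to 6.
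3. Direct each edge $e$ that avoids $A$ arbitrarily. Find an acceptable $z_e$ using $h_0$, the points $\hat y_f$ for $f\in B_0$, and the estimates of $P(e,f)$.
4. Direct each other edge $e$ out of some $a\in A$. If $e\in B_a$, put $z_e=\hat y_e$. Otherwise find an acceptable $z_e$ using $h_1$ and $B_a$. Discard the choice if a search in step 3 or 4 fails.
5. For each $r$, find weights $\theta_u\ge1$ with $|\theta_u-z^r_e(\theta_u+\theta_v)|\le\gamma(\theta_u+\theta_v)$ for every $e=(u,v)$ above. Use equal weights if this linear program is infeasible.
6. List the mixture of these components with coefficients $\hat\alpha$.

**Proof of Theorem 3:** There are $(m^2\xi^{-k})^{O(9^k)}$ choices, which gives the running time.

Every finite family in $\mathbb R^d$ has a *barycentric spanner*: at most $d$ members of which all members are combinations with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008). By Cramer's rule, a basis of maximum volume is one. Consider the choice in which $B_0$ is a spanner for the vectors $\Phi(p_e)$ of all directed edges, $B_a$ is a spanner for those of the edges leaving $a$, and all guessed numbers are within $\xi$ of the truth.

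An edge avoiding $A$ is vertex-disjoint from every edge of $B_0$. So Lemma 3.1 applies in both steps 3 and 4. It gives $|z^r_e-p^r_e|\le\gamma$ whenever $\alpha_r\ge\gamma/k$. For such $r$ the linear program is feasible, and any solution has edge probabilities within $2\gamma$ of the true ones. By (1) and a union bound, it is within $m^2\gamma$ of $P_r$ on $H$. The other components have total mass at most $\gamma$, and rounding $\vec\alpha$ costs at most $k\xi\le\gamma$. The total error is at most $(m^2+2)\gamma\le\zeta$. $\square$

When one list serves all the graphs, the data can select from it directly.

**Proposition 4** *Under Assumption 1, let the graphs be i.i.d. subgraphs of a known graph $H$, and let any two edges of $H$ (possibly equal) appear together with probability at least $\rho$. Then one $k$-PL $Q$ with $\mathbb E_G\|Q^G-P^G\|\le\epsilon$ can be found with probability $2/3$ in time $(m/(\epsilon\rho))^{(2k)^{O(k)}}$.*

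**Proof:** Run Algorithm 2 on $H$ with $\zeta$ a small multiple of $\epsilon$, and let $Q^*$ be a good candidate. We select by minimum distance (Yatracos 1985). By (1), the probability of a report $V$ under a PL is the fraction of the simplex $\{X\ge0:\sum_uX_u\le1\}$ that satisfies some homogeneous linear inequalities. The volume of a rational polytope can be approximated to relative error $\zeta$, with failure probability $\zeta$, in randomized polynomial time (Dyer, Frieze, and Kannan 1991).

For candidates $Q,Q'$, consider the test that accepts a report when its estimated probability is larger under $Q$ than under $Q'$. The acceptance probabilities of this test under $Q$ and $Q'$ differ by at least $\mathbb E_G\|Q^G-Q'^G\|-O(\zeta)$. Estimate within $\zeta$ the acceptance probability of every test under $P$, and under every candidate by simulation on sampled graphs. Return the candidate $Q$ whose largest discrepancy from $P$ is least. This discrepancy is $O(\zeta)$, because that of $Q^*$ is. The test for $(Q,Q^*)$ then shows that $Q$ is within $O(\zeta)$ of $Q^*$, and hence of $P$. $\square$

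## Certifying a Mixture on Small Subgraphs

In Theorem 1 the graph $H$ may never have been observed, so a candidate can only be checked on pieces of it. We now show that this is enough.

**Theorem 5** *For every $N$ there is an $L$ with the following property. Let $G$ be any graph on $m\ge2$ alternatives, let $P_1,\dots,P_N$ be any Plackett-Luce models, and let $c\in[-1,1]^N$ and $\epsilon\in(0,1)$. If $\|\sum_rc_rP_r^F\|\le(\epsilon/m)^L$ for every $F\subseteq G$ with at most $L$ edges, then $\|\sum_rc_rP_r^G\|\le\epsilon$.*

The proof passes to a limit in which the local errors vanish, and splits $c$ into linear relations of minimal support. The components in one such relation turn out to differ only through a finite *core* of the graph. The core affects the other comparisons only through the clocks of some of its vertices, which we call *ports*. Finally, small subgraphs determine the joint Laplace transform of those clocks.

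**Proof:** Suppose that for every $t\in\mathbb N$ there is a counterexample $(m_t,G_t,P_{r,t},c_t,\epsilon_t)$ with $L=t$.

### Passing to a Limit

Fix a nonprincipal ultrafilter on $\mathbb N$. A statement about sequences is said to hold if the set of $t$ at which it holds belongs to the ultrafilter. From now on a *number* is a sequence of reals and a *vertex* is a sequence $v_t\in[m_t]$, with equality, order and adjacency understood in this sense. The numbers form an ordered field. The vertices form a graph $G$, which may be infinite. *Finite* always means of a size that does not depend on $t$. Probabilities and norms are computed separately for each $t$, so they are numbers.

Let $M=(m_t/\epsilon_t)_t$, so $M\ge2$. A number $z$ is:

- *moderate* if $|z|\le M^j$ for some $j\in\mathbb N$;
- *negligible*, written $z\approx0$, if $|z|\le M^{-j}$ for every $j\in\mathbb N$;
- a *unit* if it is moderate and not negligible.

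The inverse of a unit is a unit, and the inverse of a non-moderate number is negligible. The moderate numbers modulo the negligible ones thus form an ordered field $\mathbb K$. We write $\bar z$ for the class of $z$.

A *test* $g$ is the indicator that finitely many given edges have given directions. Our counterexamples satisfy $\sum_rc_r\mathbb E_r[g]\approx0$ for every test, while $\|\sum_rc_rP_r^G\|>1/M$.

We need one formula. Let $S$ be a finite set containing the vertices of $g$, and let $\operatorname{Re}s_v\ge0$. Integrating the clocks over each ranking $R$ of $S$ gives

$$\mathbb E_r\Big[g\,e^{-\sum_{v\in S}s_vX_v}\Big]=\sum_{R:\,g(R)=1}P_r(R)\prod_{i=1}^{|S|}\frac1{1+\ell^r_{R,i}(s)},\tag{5}$$

where $\ell^r_{R,i}(s)$ is the $\theta^r$-weighted average of $s_v$ over positions $i,\dots,|S|$ of $R$. All coefficients lie in $[0,1]$, and every denominator has modulus at least $1$. So (5) reduces to a rational function over $\mathbb K$, and reduction commutes with evaluation at moderate $s\ge0$.

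Call $\bar d\in\mathbb K^N$ a *relation* if $\sum_rd_r\mathbb E_r[g]\approx0$ for every test $g$. The relations form a vector space containing $\bar c$. Call a nonzero relation *minimal* if no nonzero relation has a support strictly contained in its own. Every relation is a sum of minimal ones: subtract a multiple of a minimal relation to shrink the support, and repeat. To reach a contradiction, it is therefore enough to prove

$$\Big\|\sum_rd_rP_r^G\Big\|\approx0\quad\text{for every minimal relation }\bar d.\tag{6}$$

Fix a minimal relation, with moderate representatives $d_r$. Discard the components outside its support and renumber the rest as $1,\dots,N$. By minimality, for $J\subseteq[N]$,

$$\sum_{r\in J}d_r\mathbb E_r[g]\approx0\text{ for all tests }g\quad\Longrightarrow\quad J=\emptyset\text{ or }J=[N].\tag{7}$$

### The Structure of a Minimal Relation

**Lemma 5.1** *There is a finite set $A$ such that $p^r_e\approx p^1_e$ for every $r$ and every directed edge $e$ that avoids $A$.*

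**Proof:** Choose a finite $A$ that minimizes the dimension of the span of $\{\bar p_e:e\text{ avoids }A\}$ in $\mathbb K^N$. Adding finitely many vertices to $A$ leaves this span unchanged.

Let $e$ avoid $A$, and let $g$ be a test. Then $\bar p_e$ is a linear combination of vectors $\bar p_f$, where $f$ avoids both $A$ and the vertices of $g$. For each such $f$, independence gives

$$\sum_rd_rp^r_f\,\mathbb E_r[g]=\sum_rd_r\mathbb E_r[g\mathbf 1_f]\approx0.$$

Hence $(\bar d_r\bar p^r_e)_r$ is a relation. So is $(\bar d_r(\bar p^r_e-\bar p^1_e))_r$. Its first coordinate is zero, so it vanishes by minimality. $\square$

Edges that meet $A$ cannot be replaced by disjoint ones in this way. For them we use (2).

**Lemma 5.2** *There are a finite set $D_0$ disjoint from $A$, and positive units $\lambda^r_a$ for $a\in A$, with the following property. For every edge $au$ with $a\in A$ and $u\notin A\cup D_0$, either $x^r_{au}$ is non-moderate for all $r$, or it is moderate and $x^r_{au}\approx\lambda^r_ax^1_{au}$ for all $r$.*

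**Proof:** Fix $a\in A$. The *type* of a neighbor $u\notin A$ is the set $J$ of indices $r$ for which $x^r_{au}$ is moderate. Put $w_u=(\bar x^r_{au})_{r\in J}\in\mathbb K^J$. Place in $D_0$ all neighbors whose type occurs only finitely often. From each other type, move finitely many neighbors to $D_0$ so that the span of the remaining vectors has the least possible dimension. Do this for every $a\in A$.

Let $U$ be the infinite set of remaining neighbors of $a$ of some type $J\ne\emptyset$, and let $W$ be the span of their vectors. Deleting finitely many members of $U$ does not change $W$.

Fix a test $g$, and put $f_r(z)=\mathbb E_r[g\,e^{-zX_a}]$. This function is rational by (5), and $0\le f_r(z)\le1/(1+z)$ for $z\ge0$. Let $U'$ be $U$ without the vertices of $g$. For a nonempty finite $S\subseteq U'$, apply the relation to the test that $g$ holds and $a$ beats all of $S$. By (2), the terms with $r\notin J$ are negligible, and

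$$\sum_{r\in J}\bar d_r\bar f_r(w^r)=0\tag{8}$$

at $w=\sum_{u\in S}w_u$. Let $h(w)$ be the polynomial obtained from the left side by clearing the denominators in (5), which equal $1$ at $w=0$.

*Step 1: $h$ vanishes on $W$.* Fix $u_0\in U'$, and suppose that $w\mapsto h(w_{u_0}+w)$ is a nonzero polynomial on $W$, of degree $j$. Choose disjoint finite sets $U_1,\dots,U_j\subseteq U'\setminus\{u_0\}$ whose vectors each span $W$. For any $u_i\in U_i$, equation (8) gives

$$\sum_{I\subseteq[j]}(-1)^{j-|I|}\,h\Big(w_{u_0}+\sum_{i\in I}w_{u_i}\Big)=0.$$

The left side is $j!$ times the symmetric multilinear form of the leading part of the polynomial, evaluated at $(w_{u_1},\dots,w_{u_j})$. That form therefore vanishes on $W$, a contradiction.

In particular (8) holds at $w=0$, for every $g$. By (7), $J=[N]$.

*Step 2: the vectors $w_u$ are proportional.* For $u,u'\in U$, Step 1 gives an identity of rational functions in $(s,s')$:

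$$\sum_r\bar d_r\bar f_r(sw^r_u+s'w^r_{u'})=0.$$

Group the indices $r$ by the direction of the nonnegative pair $(w^r_u,w^r_{u'})$, with a separate group for the pair $(0,0)$. The grouping does not depend on $g$. A group with a nonzero direction contributes $\varphi(\ell(s,s'))$, where $\varphi$ is a rational function of one variable and $\ell$ is a linear form with nonnegative coefficients. Different groups have non-proportional forms.

If some $\varphi$ had a pole $z_0$ in the algebraic closure of $\mathbb K$, exactly one group would have a pole along the line $\ell=z_0$, and the sum could not vanish. So each $\varphi$ is a polynomial. The bound on $f_r$ shows that $z\varphi(z)$ is bounded on the positive elements of $\mathbb K$, which forces $\varphi=0$. The constant contributed by the group of $(0,0)$ must then vanish too. Setting $s=s'=0$ and using (7), we find that there is only one group.

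If all $w_u$ are zero, or no such $U$ exists, put $\lambda^r_a=1$. Otherwise fix $u'$ with $w_{u'}\ne0$. The case $u=u'$ shows that every coordinate of $w_{u'}$ is positive. The general case shows that every $w_u$ is a multiple of $w_{u'}$. Put $\lambda^r_a=x^r_{au'}/x^1_{au'}$. $\square$

Call an edge $uv$ *live* if $x^1_{uv}$ is a unit. Call $a\in A$ *active* if it meets infinitely many live edges. For each inactive $a\in A$, add its finitely many live neighbors outside $A$ to $D_0$.

Let $\Gamma$ be the graph of live edges on the vertices outside $A$. For a finite set $D$ of such vertices, let $\partial D$ consist of the members of $D$ that have a $\Gamma$-neighbor outside $D$. Fix a finite $D\supseteq D_0$ that minimizes $|\partial D|$.

**Lemma 5.3** *For every $l\in\mathbb N$ there are vertex-disjoint finite trees $T_b\subseteq\Gamma$, one for each $b\in\partial D$, such that $T_b$ has at least $l$ edges and meets $D$ exactly in $b$.*

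**Proof:** Start from $D$ and repeat the following $l$ times: add all $\Gamma$-neighbors of those current vertices that have finite degree in $\Gamma$. Call the resulting finite set $D'$.

Let $S\subseteq D'$ meet every path from $D$ to $\partial D'$ in $\Gamma[D']$. Let $D''$ consist of $S$ and all vertices reachable from $D\setminus S$ in $\Gamma[D']-S$. A reachable vertex is not in $\partial D'$, so all its $\Gamma$-neighbors lie in $D'$, and hence in $D''$. Thus $\partial D''\subseteq S$. Since $D''\supseteq D$, the choice of $D$ gives $|S|\ge|\partial D|$.

By Menger's theorem there are $|\partial D|$ disjoint paths from $D$ to $\partial D'$, each meeting $D$ only in its first vertex. That vertex lies in $\partial D$, so one path starts at each $b\in\partial D$. If a path contains a vertex of infinite degree, attach to that vertex $l$ unused neighbors outside $D'$. Otherwise the path already has at least $l$ edges, because the construction puts all neighbors of the end of a shorter such path in $D'$. $\square$

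### Observing the Clocks of the Ports

The *core* is $A\cup D$. The set $\Pi$ of *ports* consists of the active vertices and $\partial D$. Put $\lambda^r_b=1$ for $b\in\partial D$. Under component $r$, define $Y_b=\lambda^r_bX_b$ for $b\in\Pi$. For a test $g$ on edges inside the core, let

$$Z_g(s)=\sum_rd_r\,\mathbb E_r\Big[g\,e^{-\sum_{b\in\Pi}s_bY_b}\Big].$$

Put the terms of (5) over a common denominator. This denominator is a finite product of factors $1+\ell(s)$, where each linear form $\ell$ has nonnegative moderate coefficients. The numerator has moderate coefficients and degree at most some $l\in\mathbb N$.

**Lemma 5.4** *All coefficients of the numerator of $Z_g$ are negligible.*

**Proof:** Take the trees of Lemma 5.3 for this $l$. For each active $a$, let $T_a$ be a star of $l$ live edges at $a$ whose leaves avoid the core and all other trees. Root every tree at its port. Choose nested subtrees $\{b\}=T_{b,0}\subset\dots\subset T_{b,l}$, where $T_{b,j}$ has $j$ edges.

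Let $g_{b,j}$ be the test that every vertex of $T_{b,j}$ beats its children. By (2) and memorylessness,

$$\mathbb E_r[g_{b,j}\mid X_b]=\kappa^r_{b,j}\,e^{-\omega^r_{b,j}X_b},\qquad\omega^r_{b,j}=\sum_{v}\frac{\theta^r_v}{\theta^r_b},\qquad\kappa^r_{b,j}=\prod_{v}\frac{\theta^r_v}{\Theta^r_v}.$$

Here $v$ ranges over $T_{b,j}\setminus\{b\}$, and $\Theta^r_v$ is the total weight of $v$ and its descendants in $T_{b,j}$.

For $b\in\partial D$, Lemma 5.1 shows that the weight ratios within $T_b$ are units whose classes do not depend on $r$. For an active port, $\kappa^r_{b,j}=1$ and Lemma 5.2 applies. In both cases:

- $\kappa^r_{b,j}\approx\kappa^1_{b,j}$, and this is a unit;
- $\omega^r_{b,j}\approx\lambda^r_b\,\omega^1_{b,j}$, and this is moderate;
- $\bar\omega^1_{b,0}<\bar\omega^1_{b,1}<\dots<\bar\omega^1_{b,l}$.

Choose any $j_b\in\{0,\dots,l\}$ for each port, and apply the relation to the test $g\prod_bg_{b,j_b}$. The tests $g_{b,j_b}$ are independent given the clocks of the core. After cancelling the nonzero factor $\prod_b\bar\kappa^1_{b,j_b}$, we find that $\bar Z_g$ vanishes at $(\bar\omega^1_{b,j_b})_{b\in\Pi}$. Its numerator has degree at most $l$ and vanishes on a grid with $l+1$ values in each coordinate. So it is the zero polynomial over $\mathbb K$. $\square$

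**Lemma 5.5** *Let $g$ be a test on the core. For each $t$, let $\psi:(0,\infty)^\Pi\to[0,1]$ satisfy $|\psi(y)-\psi(y')|\le m\sum_b|\ln y_b-\ln y'_b|$. Then $\sum_rd_r\mathbb E_r[g\,\psi(Y)]\approx0$.*

**Proof:** Fix $j\in\mathbb N$. Since the $\lambda^r_b$ are units, there is a moderate $\Lambda\ge1$ such that $Y\in[1/\Lambda,\Lambda]^\Pi$ with probability at least $1-M^{-j}$ under every component. Obtain $\tilde\psi$ from $\psi$ by replacing each argument $y_b$ with $\max\{1/\Lambda,\operatorname{dist}(y_b,2\Lambda\mathbb Z)\}$. Then $\tilde\psi$ agrees with $\psi$ on that box and takes values in $[0,1]$. In each coordinate it is $2\Lambda$-periodic and $m\Lambda$-Lipschitz.

The Fejér mean of $\tilde\psi$ of order $n$ approximates it uniformly within $O(|\Pi|m\Lambda^2/\sqrt n)$. This is at most $M^{-j}$ for some moderate $n$, which depends on $t$. The mean is a combination of at most $(2n+1)^{|\Pi|}$ functions $e^{-\mathrm i\langle\omega,y\rangle}$, with $\|\omega\|_\infty\le\pi n$ and with coefficients of modulus at most $1$.

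At $s=\mathrm i\omega$ the denominator of $Z_g$ has modulus at least $1$. So $|Z_g(\mathrm i\omega)|$ is at most $(1+\pi n)^l$ times the sum of the absolute coefficients of the numerator. By Lemma 5.4 this bound is negligible, and it remains negligible after multiplication by $(2n+1)^{|\Pi|}$. Therefore

$$\Big|\sum_rd_r\mathbb E_r[g\,\psi(Y)]\Big|\le2M^{-j}\sum_r|d_r|+\text{a negligible number}.$$

The $d_r$ are moderate and $j$ is arbitrary, which proves the lemma. $\square$

We can now prove (6). For each $t$ and each component $r$, use the clocks to define a second orientation of $G$:

- An edge inside the core keeps its true direction under component $r$.
- If $u$ and $v$ are outside the core, put $u\succ v$ when $X_v>x^1_{uv}X_u$.
- If $b$ is a port and $u$ is outside the core, put $b\succ u$ when $X_u>x^1_{bu}Y_b$.
- Every other edge takes the direction that is more likely under component $1$.

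By (1), each edge differs from its true direction with negligible probability. For the second kind this is Lemma 5.1. For the third it follows from $p^r_{bu}\approx1/(1+\lambda^r_bx^1_{bu})$, which holds by Lemmas 5.1 and 5.2. An edge of the fourth kind is not live, so by the same lemmas its probabilities $p^r_e$ are either all $\approx0$ or all $\approx1$.

This applies in particular to the edge obtained by choosing, for each $t$, the edge most likely to differ. There are at most $M^2$ edges for each $t$. By a union bound, the two orientations coincide except with negligible probability.

For each $t$, let $\mathcal E$ be an event attaining the norm in (6). The second orientation is a function of the orientation $o$ of the core, the vector $Y$, and the clocks outside the core. *This function does not depend on $r$.* Let $g_o$ be the indicator of $o$. Let $\psi_o(y)$ be the probability, over the outside clocks, that the function takes a value in $\mathcal E$ when $Y=y$. Then

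$$\sum_rd_rP_r^G(\mathcal E)\approx\sum_o\sum_rd_r\,\mathbb E_r[g_o\,\psi_o(Y)].$$

Changing $y_b$ to $y'_b$ affects at most $m$ edges, each with probability of the form $|e^{-xy_b}-e^{-xy'_b}|\le|\ln y_b-\ln y'_b|$. So Lemma 5.5 applies to each of the finitely many $\psi_o$. This proves (6), and with it Theorem 5. $\square$

## Limits of Learning from Partial Preferences

Theorem 1 fits a separate mixture to each graph. We now show that this freedom is needed. We use two results from the theory of PCPs. For some constant $\gamma_0>0$, both of the following tasks are NP-hard.

- *Set splitting* (Petrank 1994; Guruswami 2004). Given a family of triples, decide whether some assignment of signs to the elements leaves no triple constant, or every assignment leaves at least a $\gamma_0$ fraction constant.
- *Coloring* (Petrank 1994). Given a graph, decide whether it is 3-colorable, or every 3-coloring leaves at least a $\gamma_0$ fraction of its edges monochromatic.

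The first reduction below uses a signed-cycle gadget of the kind found in Saxe (1979). The second hides a coloring by permuting the colors, as in Goldreich, Micali, and Wigderson (1991).

**Theorem 6** *There is a constant $\epsilon_0>0$ such that, unless NP = RP, no randomized $\mathrm{poly}(m)$-time algorithm solves the following problem in either setting below. Given reports from $P$ on i.i.d. graphs from an arbitrary distribution $\mathcal D$, output with probability $2/3$ a single $Q$ with $\mathbb E_{G\sim\mathcal D}\|Q^G-P^G\|\le\epsilon_0$.*

*(a) $P$ is a 2-PL with equal mixing coefficients and weights in $[1,4]$, every graph has three edges, and $Q$ must be a 2-PL.*

*(b) $P$ is a 6-PL with weight ratios bounded by a constant, every graph has six edges, and $Q$ may be any distribution on rankings given by a sampling circuit.*

**Proof:** (a) Take an instance of set splitting, and add a private fourth element to each triple. A splitting extends to signs $s(v)\in\{\pm1\}$ that sum to zero on every quadruple. For each element $v$, create two directed edges $e_v,e'_v$ on four new alternatives. For each quadruple $T$, create a directed 4-cycle on four new alternatives, with one edge $f_{T,v}$ for each $v\in T$. Let $\mathcal D$ choose $T$ and $v\in T$ uniformly and present $\{f_{T,v},e_v,e'_v\}$.

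Suppose a splitting exists. In the first component, give every edge belonging to $v$ the odds $2^{s(v)}$. The signs sum to zero around each cycle, so this can be done with weights in $[1,4]$. In the second component, use the reciprocal odds. On every presented graph the three outcomes have distribution

$$\mu=\tfrac12\mathrm{Ber}(2/3)^{\otimes3}+\tfrac12\mathrm{Ber}(1/3)^{\otimes3}.$$

The reports can therefore be simulated without knowing $s$.

Up to swapping the components, $\mu$ has only one representation as a mixture of two product distributions. To see this, code the outcomes by $\pm1$, let $\beta$ be the mixing coefficient, and let $\Delta_i$ be the differences of the component means. The second and third central moments give

$$\beta(1-\beta)\Delta_i\Delta_j=\tfrac19\quad(i\ne j),\qquad\beta(1-\beta)(1-2\beta)\Delta_1\Delta_2\Delta_3=0.$$

So $\beta=1/2$ and $\Delta_1=\Delta_2=\Delta_3=\pm2/3$, and the zero overall means determine the rest. By compactness there is a constant $\epsilon_1>0$ with the following property. If a 2-PL is within $\epsilon_1$ of $\mu$ on a presented graph, then the three base-2 log-odds of its first component all lie within $1/4$ of the same sign $\pm1$.

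Given the learner's output $Q$, let $\hat s(v)$ be the sign of the log-odds of $e_v$ in its first component. Suppose $Q$ is $\epsilon_1$-accurate on all four graphs of $T$. The log-odds around the cycle sum to zero, so $|\sum_{v\in T}\hat s(v)|\le1$. This sum is even, hence zero, and the original triple is split. By Markov's inequality, at most a fraction $4\epsilon_0/\epsilon_1$ of the triples remain constant. This is below $\gamma_0$ when $\epsilon_0$ is small. The assignment can be checked, so the learner would give NP = RP.

(b) Take an instance of coloring, and create three alternatives $(v,1),(v,2),(v,3)$ for each vertex $v$. Let $\mathcal D$ choose a uniform edge $uv$ and present the two triangles on the alternatives of $u$ and of $v$. Suppose $\chi$ is a proper coloring. Let $P$ have one equally likely component for each permutation $\pi$ of the colors. In that component, $(v,\pi(\chi(v)))$ has weight $w=\lceil32/\gamma_0\rceil$ and the other alternatives have weight $1$.

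On every presented graph, the two heavy alternatives carry a uniform pair of distinct colors. So the reports can be simulated without $\chi$. The winners of the two triangles have equal colors with probability at most $4/w\le\gamma_0/8$.

Draw a ranking from $Q$, and color each vertex by its highest alternative. If $\epsilon_0\le\gamma_0/8$, the expected fraction of monochromatic edges is at most $\gamma_0/4$. With probability at least $3/4$ the fraction is below $\gamma_0$, which can again be checked. $\square$

The last result uses a parity construction, in the spirit of Ammar et al. (2014), to show that the exponent in Theorem 1 cannot be independent of $k$.

**Proposition 7** *Let $k=2^{d-1}$ with $d\ge2$, let $m\ge2d$ be even, and let $\epsilon<1/6$. Any algorithm with the accuracy guarantee of Theorem 1 abstains at least $(1-2\delta)\binom{m/2}{d}$ times in expectation on some input.*

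**Proof:** Fix a perfect matching, and present each set $S$ of $d$ of its edges once. Let $P_0$ be the uniform model. Let $P_S$ have one equally likely component for each orientation of $S$ of even parity. In that component each edge of $S$ follows the orientation with probability $1-1/(6d)$, and the other matching edges are unbiased.

Then $P_S$ and $P_0$ agree on every presented graph except $S$, where their distance is at least $1/3$. The history before $S$ has the same distribution under both models, and no answer on $S$ is accurate for both. So under $P_0$ the algorithm answers on $S$ with probability at most $2\delta$. Summing over $S$ gives the bound. $\square$

## Conclusions and Future Work

For a fixed number of components, and observed comparison graphs that do not depend on the agent's own ranking, the partial orders generated by a PL mixture can be predicted in polynomial time with no condition on the parameters. Summarizing the same data by one mixture is NP-hard under randomized reductions.

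Our algorithm enumerates candidates and is not meant for practical use. We leave open an explicit bound on $L$ in Theorem 5, and in particular whether it is polynomial in $N$. We also leave open whether Theorem 1 extends to agents whose later comparisons are chosen in response to their own earlier answers, and to random utility models that lack the rational Laplace transform (5).
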